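\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\JS}{\operatorname{JS}}
\newcommand{\Bz}{\operatorname{Bz}}
\newcommand{\SSI}{\operatorname{SSI}}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\PGI}{\operatorname{PGI}}
\newcommand{\Nuc}{\operatorname{Nuc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{The simultaneous inverse problem for power indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inverse power index problem asks for a voting rule whose power distribution, according to one chosen index, is close to a given target. We ask whether the index has to be chosen at all. We consider the normalized Johnston, Banzhaf, Shapley-Shubik, Deegan-Packel, and Public Good indices, and the nucleolus. Any six targets on $n$ players with entries at most $\Delta$, one for each index, are met by a single simple game with $\Vert\cdot\Vert_1$-errors $O((\Delta\log^2n)^{1/14})$. This game need not be proper. Weighted games behave in the opposite way. If the normalized Banzhaf and Johnston vectors of a weighted game are at distance $\delta$, and no Banzhaf share exceeds $\Delta$, then both are within $O(\delta^{1/2}+\Delta^{1/4})$ of the uniform distribution on some set of players. We also give targets that simple games meet asymptotically under all six indices, while the Banzhaf and Johnston errors of every complete game add up to at least $2-o(1)$.
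\end{abstract}

\maketitle

\section{Introduction}
\noindent
Suppose that the members of a council have agreed on how influence should be divided among them, and now need a voting rule that produces this division. Once a power index is fixed, this is the inverse power index problem. Exact and approximate algorithms for it are known, see e.g.\ \cite{DDS,Kurz2012}. Alon and Edelman \cite{AE} discovered that some targets, in which a few players hold nearly all the power, stay far from all Banzhaf vectors. Kurz \cite{Kurz2016} studied such obstructions for a long list of indices, see also \cite{Kurz2018}. His reason for treating many indices is that none of them is universally accepted.

The same reason suggests a further question. A rule that was optimized for one index will hardly convince a member who trusts another one. \emph{Is there a single rule that meets the target under all of the usual indices at once?} We call this the simultaneous inverse problem. To our knowledge it has not been studied, and it is not among the open problems collected in \cite{Kurz2014}. Concentrated targets can be out of reach already for one index, so we consider targets whose largest entry $\Delta$ is small. In the language of \cite{Kurz2016}, all players are oceanic.

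The closest positive results are the limit theorems for weighted games. If the target is used as the weight vector, with quota $\frac12$, then the Shapley-Shubik index \cite{Neyman} and the nucleolus \cite{KNN} both approach the target as $\Delta\to0$. Under further assumptions there is a similar statement for the Banzhaf index \cite{LM}. These theorems do not cover the Johnston, Deegan-Packel, or Public Good index. Other work compares the \emph{rankings} induced by several indices. Saari and Sieberg \cite{SS} showed that different indices can rank the players of one cooperative game in very many ways. Freixas and Pons \cite{FP} determined which common rankings for the Banzhaf and Shapley-Shubik indices occur in simple games. In complete games these two indices and the Johnston index always give the same ranking \cite{FMP}.

We show that the answer depends on the admissible class of voting rules. Within the class of all simple games it is positive whenever $\Delta\log^2n$ is small, where $n$ is the number of players. Under this condition one can even prescribe a \emph{different} target for each of the six indices named above (Theorem~\ref{thm_simple}). In this range, five of the six power vectors put asymptotically no restriction on the sixth. Within the class of weighted games, targets with $\Delta\to0$ can be met asymptotically under all six indices if and only if they are asymptotically uniform on a subset of the players (Corollary~\ref{cor_weighted}). So among large weighted committees without powerful members, the indices can agree only on equal power. The Banzhaf and the Johnston index alone force this, although they rank the players identically (Theorem~\ref{thm_weighted}). For a shifted harmonic target, every complete game that is asymptotically correct under one of these two indices has asymptotically the largest possible error under the other (Theorem~\ref{thm_complete}).

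Sections~\ref{sec_games} and~\ref{sec_indices} fix the notation for games and indices. The construction for simple games is given in Section~\ref{sec_simple}, and the negative results follow in Section~\ref{sec_negative}. Section~\ref{sec_conclusion} lists open questions. Three technical proofs are deferred to the appendices.

\section{Binary voting procedures}
\label{sec_games}
The set of players is $N=[n]=\{1,\dots,n\}$ with $n\ge2$, and $(t,n]=N\setminus[t]$. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$, and $x(S)=\sum_{i\in S}x_i$ for $x\in\mathbb{R}^n$. A \emph{distribution} is a vector $\sigma\in\mathbb{R}^n_{\ge0}$ with $\sigma(N)=1$. The uniform distribution on a nonempty set $A\subseteq N$ is denoted by $u_A$, and $u_\emptyset=0$. All constants hidden in $O(\cdot)$ are absolute.

\begin{definition}
A \emph{simple game} is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ is \emph{winning} if $v(S)=1$ and \emph{losing} otherwise. The game is \emph{complete} if the players can be numbered such that $v(R+i)\ge v(R+j)$ whenever $i<j$ and $i,j\notin R$. It is \emph{weighted} if there are $w\in\mathbb{R}^n_{\ge0}$ and $q>0$ such that $S$ wins exactly if $w(S)\ge q$.
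\end{definition}

Weighted games are complete. A simple game is \emph{proper} if $v(S)+v(N\setminus S)\le1$ for all $S$, and \emph{constant-sum} if equality always holds. The set of inclusion-minimal winning coalitions is $\mathcal{W}^m$. A nonempty list $\F$ of nonempty coalitions \emph{generates} the game in which $S$ wins exactly if it contains an entry of $\F$. Repetitions are allowed and count as separate entries.

\begin{definition}
The set of \emph{critical} players of $S$ is $K(S)=\{i\in S: v(S)=1,\ v(S-i)=0\}$. We call $S$ \emph{vulnerable} if $K(S)\neq\emptyset$.
\end{definition}

\section{Power indices}
\label{sec_indices}
We use the standard indices, see \cite{Kurz2016} for their origins, written in a form suited to our proofs.

\begin{definition}
Let $S$ be a uniformly random coalition. The \emph{Johnston}, \emph{Banzhaf}, \emph{Deegan-Packel}, and \emph{Public Good} indices of a simple game $v$ are
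\begin{align*}
\JS(v)&=\E\,u_{K(S)}, & \Bz(v)&=\E\,|K(S)|\,u_{K(S)},\\
\DP(v)&=\sum_{T\in\mathcal{W}^m}u_T, & \PGI(v)&=\sum_{T\in\mathcal{W}^m}|T|\,u_T.
\end{align*}
The \emph{normalization} of an index $P$ is $\widehat P(v)=P(v)/\Vert P(v)\Vert_1$.
\end{definition}

The first two differ from the usual absolute indices by factors that depend only on $n$. The two Coleman indices have the same normalization as $\Bz$, so our results cover them too.

\begin{definition}
Let the players arrive at independent uniform times in $[0,1]$, and let $S_p$ be the set of those present at time $p$. The \emph{pivot} is the player whose arrival makes this set winning. The \emph{Shapley-Shubik} index $\SSI_i(v)$ is the probability that $i$ is the pivot.
\end{definition}

\begin{definition}
Suppose that at most one singleton is winning. Among the distributions $x$ with $x_i\ge v(\{i\})$ for all $i$, the \emph{nucleolus} $\Nuc(v)$ is the one that lexicographically minimizes the non-increasingly sorted list of the \emph{excesses} $v(S)-x(S)$, $S\subseteq N$.
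\end{definition}

Let $s_{ij}(x)$ be the largest excess of a coalition that contains $i$ but not $j$. Schmeidler \cite{Schmeidler} proved that the nucleolus exists, is unique, and lies in the kernel. The last statement means that $x=\Nuc(v)$ satisfies
\begin{equation}\label{eq_kernel}
s_{ij}(x)>s_{ji}(x)\ \Longrightarrow\ x_j=v(\{j\}).
\end{equation}
We number the six indices as
$$
(P^1,\dots,P^6)=(\JS,\ \Bz,\ \SSI,\ \DP,\ \PGI,\ \Nuc).
$$
Four of them can be read off from a generating list, provided that its entries rarely occur together. Put
$$
g_{\JS}(k)=2^{-k},\qquad g_{\Bz}(k)=k2^{-k},\qquad g_{\DP}(k)=1,\qquad g_{\PGI}(k)=k.
$$

\begin{lemma}\label{lemma_overlap}
Let $\F$ generate $v$. For an entry $T$, let $\theta(T)$ be the probability that a uniformly random superset of $T$ contains another entry. For $P\in\{\JS,\Bz,\DP,\PGI\}$ we have
$$
\Big\Vert P(v)-\sum_{T\in\F}g_P(|T|)\,u_T\Big\Vert_1\le2\sum_{T\in\F}g_P(|T|)\,\theta(T).
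$$
\end{lemma}
\begin{proof}
If $S$ wins, then $K(S)$ is the intersection of the entries contained in $S$. So the vectors
$$
u_{K(S)}-\sum_{T\in\F,\,T\subseteq S}u_T\qquad\text{and}\qquad |K(S)|\,u_{K(S)}-\sum_{T\in\F,\,T\subseteq S}|T|\,u_T
$$
vanish if $S$ contains at most one entry. Otherwise their norms are at most $\sum_{T\subseteq S}2$ and $\sum_{T\subseteq S}|T|$, respectively. Averaging over $S$ gives the claim for $\JS$ and $\Bz$.

The set $\mathcal{W}^m$ is obtained from $\F$ by deleting some entries, each of which contains another entry and thus has $\theta(T)=1$. This gives the claim for $\DP$ and $\PGI$.
\end{proof}

\section{Simultaneous approximation by simple games}
\label{sec_simple}

\begin{theorem}\label{thm_simple}
There is an absolute constant $C$ with the following property. If $\sigma^1,\dots,\sigma^6$ are distributions on $n\ge2$ players with all entries at most $\Delta$, then there is a simple game $v$ on these players with
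$$
\big\Vert\widehat{P^r}(v)-\sigma^r\big\Vert_1\le C\left(\Delta\log^2n\right)^{1/14}\qquad\text{for all }1\le r\le6.
$$
\end{theorem}
\begin{proof}
Put $\ell=\lceil\log_2n\rceil$, and let $d$ be the largest power of two with
\begin{equation}\label{eq_d}
d\ge64\qquad\text{and}\qquad d^{14}\ell^2\Delta\le1.
\end{equation}
If there is no such $d$, the claim is trivial for large $C$, since two distributions are at distance at most $2$. Otherwise consider the random game of Definition~\ref{def_game} below. By Lemmas~\ref{lemma_four}, \ref{lemma_ssi}, and~\ref{lemma_nuc}, the sum of its six errors has expectation $O(1/d)$. Some realization does at least as well as the expectation, and $1/d\le2(\ell^2\Delta)^{1/14}$.
\end{proof}

Some assumption on $\Delta$ is needed, because $(\frac34,\frac14,0,\dots,0)$ stays at a positive distance, independent of $n$, from all normalized Banzhaf vectors \cite{AE,Kurz2012}.

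The idea of the construction is as follows. Suppose that a game is generated by several families of coalitions, and that one family has $M$ members of size $k$. By Lemma~\ref{lemma_overlap}, this family contributes about $M2^{-k}$, $Mk2^{-k}$, $M$, and $Mk$ to $\JS$, $\Bz$, $\DP$, and $\PGI$. In the arrival process, its first member is completed at about time $M^{-1/k}$. We choose five pairs $(M,k)$ such that each index is dominated by a different family, and sample that family from the target of the index. A sixth family of a few very large coalitions determines the nucleolus. Monotone functions generated by random sets are a familiar source of examples, see Talagrand \cite{Talagrand}.

\subsection{A parameterized class of random games}
Let $d$ be any power of two satisfying \eqref{eq_d}, put $L=d\ell$, and let the sizes $L_r$ and numbers $M_r$ be as in Table~\ref{table_parameters}. Since $\Delta\ge1/n$, we have
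\begin{equation}\label{eq_basic}
L_5^2\Delta\le d^{-2},\qquad d\le M_6\le L_5\le n,\qquad 2^L\ge n^{64}.
\end{equation}

\begin{table}[htp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc|cccc}
\hline
$r$ & size $L_r$ & number $M_r$ & $\JS$ & $\Bz$ & $\DP$ & $\PGI$\\
\hline
$1$ & $L$ & $2^{L_1}/d$ & $\boxed{1/d}$ & $L/d$ & $*$ & $*$\\
$2$ & $d^2L$ & $2^{L_2}/d^2$ & $1/d^2$ & $\boxed{L}$ & $*$ & $*$\\
$3$ & $d^3L$ & $2^{L_3}/d^4$ & $1/d^4$ & $L/d$ & $1/d^4$ & $L/d$\\
$4$ & $2d^3L$ & $2^{L_3}/d$ & $*$ & $*$ & $\boxed{1/d}$ & $2d^2L$\\
$5$ & $d^5L$ & $2^{L_3}/d^2$ & $*$ & $*$ & $1/d^2$ & $\boxed{d^3L}$\\
$6$ & at least $2L_5$ & $d^2L$ & $*$ & $*$ & $*$ & $*$\\
\hline
\end{tabular}
\medskip
\caption{The six families and their total weights $\sum_{T\in\F_r}g_P(|T|)$. The last two columns are divided by $2^{L_3}$. A star denotes a number that is at most $n^22^{-L}\le n^{-62}$.}
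\label{table_parameters}
\end{table}

Fix a set $H$ of $d^2$ players, and let $\tau^r$ be the normalized restriction of $\sigma^r$ to $N\setminus H$. Then $\Vert\tau^r-\sigma^r\Vert_1\le2d^2\Delta$, and the entries of $\tau^r$ are at most $2\Delta$.

For $k\le L_5$ we define a \emph{$k$-split} of $\tau^r$ as follows. List $N\setminus H$ by non-increasing $\tau^r_i$, and cut the list where the partial sums first reach $\frac1k,\dots,\frac{k-1}k$. Each of the $k$ parts has a $\tau^r$-mass within $2\Delta$ of $\frac1k$. By \eqref{eq_basic} this mass is at least $\frac1{2k}$, so the part has at least $\frac1{4k\Delta}\ge2L_5$ members.

\begin{definition}\label{def_game}
For $1\le r\le5$, the \emph{$r$-cells} are $H$ and the parts of an $(L_r-1)$-split of $\tau^r$. A random \emph{$r$-coalition} consists of one player from each $r$-cell. These players are chosen independently, uniformly in $H$ and with probabilities proportional to $\tau^r$ in the other cells. The list $\F_r$ consists of $M_r$ random $r$-coalitions, and all entries of $\F_1,\dots,\F_5$ are independent.

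Let $G_1,\dots,G_{M_6}$ be an $M_6$-split of $\tau^6$, and write $H=\{z_1,\dots,z_{d^2}\}$. The list $\F_6$ consists of
$$
G_{2j-1}+z_j\ \text{ and }\ G_{2j}+z_j\quad(1\le j\le d^2),\qquad\text{and}\qquad G_j\quad(2d^2<j\le M_6).
$$
The game $v$ is generated by the concatenation $\F$ of $\F_1,\dots,\F_6$.
\end{definition}

The game has disjoint winning coalitions, so it is not proper. For $r\le5$ let $a^r_i$ be the probability that a random $r$-coalition contains $i$. The bounds on the masses of the parts give
\begin{equation}\label{eq_marginals}
\Vert a^r/L_r-\sigma^r\Vert_1\le2/L_r+2L_r\Delta+2d^2\Delta=O(1/d).
\end{equation}
We have $a^r_i=d^{-2}$ on $H$ and $a^r_i\le4L_5\Delta$ elsewhere. So for all $r,s\le5$ and every possible $s$-coalition $T$,
\begin{equation}\label{eq_eta}
a^r(T)\le d^{-2}+4L_5^2\Delta\le\eta:=5d^{-2}.
\end{equation}

\subsection{The six power vectors}
In this subsection $v$ is the game of Definition~\ref{def_game}, and expectations refer to the choice of $\F$.

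\begin{lemma}\label{lemma_four}
For $r\in\{1,2,4,5\}$ we have $\E\,\Vert\widehat{P^r}(v)-\sigma^r\Vert_1=O(1/d)$.
\end{lemma}
\begin{proof}
Let $T$ be an entry of $\F_r$. The union bound gives $\theta(T)\le\sum_{T'}2^{-|T'\setminus T|}$, where $T'$ runs through the other entries. If $T'$ belongs to $\F_s$ with $s\le5$, then by \eqref{eq_eta}
$$
\E\big[2^{|T'\cap T|}\,\big|\,T\big]=\prod_{s\text{-cells }D}\big(1+a^s(T\cap D)\big)\le e^\eta\le2.
$$
If $T'$ belongs to $\F_6$, then $|T'\setminus T|\ge L_5$. Hence
$$
\E\,\theta(T)\le2\sum_{s=1}^5M_s2^{-L_s}+M_62^{-L_5}=O(1/d).
$$

Put $P=P^r$ and $W=M_r\,g_P(L_r)$, which corresponds to the boxed entry in the column of $P$ in Table~\ref{table_parameters}. By that table the other five families have total weight $O(W/d)$. Using $\theta\le1$ for their entries, Lemma~\ref{lemma_overlap} yields
$$
\E\,\Big\Vert\frac{P(v)}W-\frac1{M_r}\sum_{T\in\F_r}u_T\Big\Vert_1=O(1/d).
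$$
The second vector has mean $a^r/L_r$, and each of its coordinates is an average of $M_r$ independent variables in $[0,1]$. Its expected distance from its mean is therefore at most $n/\sqrt{M_r}=O(1/d)$. With \eqref{eq_marginals} we get $\E\,\Vert P(v)/W-\sigma^r\Vert_1=O(1/d)$. Finally, normalizing a nonzero nonnegative vector at most doubles its distance from a given distribution.
\end{proof}

The next two lemmas are proved in Appendix~\ref{app_simple}.

\begin{lemma}\label{lemma_ssi}
We have $\E\,\Vert\SSI(v)-\sigma^3\Vert_1=O(1/d)$.
\end{lemma}

\begin{lemma}\label{lemma_nuc}
Every realization of $v$ satisfies $\Vert\Nuc(v)-\sigma^6\Vert_1=O(1/d)$.
\end{lemma}

\subsection{Applications}
Taking six equal targets in Theorem~\ref{thm_simple} solves the simultaneous inverse problem asymptotically whenever $\Delta\log^2n\to0$. Taking targets with disjoint supports gives the opposite extreme.

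\begin{corollary}
For $n\ge6$, divide the players into six groups whose sizes differ by at most one. There is a simple game in which, for each $r$, the index $\widehat{P^r}$ gives the $r$th group a total share of $1-O(n^{-1/15})$.
\end{corollary}

The list $\F$ has at most $2^{L_3}=n^{O(d^4)}$ entries. For a fixed accuracy we may keep $d$ constant, so that the game then has only polynomially many minimal winning coalitions.

\section{Negative results for complete and weighted games}
\label{sec_negative}

\begin{theorem}\label{thm_weighted}
There is an absolute constant $C$ such that every weighted game $v$ has a nonempty set of players $A$ with
$$
\big\Vert\widehat{\Bz}(v)-u_A\big\Vert_1\le C\left(\big\Vert\widehat{\Bz}(v)-\widehat{\JS}(v)\big\Vert_1^{1/2}+\big\Vert\widehat{\Bz}(v)\big\Vert_\infty^{1/4}\right).
$$
The same holds for every complete constant-sum game.
\end{theorem}

The proof is given in Subsection~\ref{subsec_weighted}, after some estimates that hold for all complete games.

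\subsection{Complete games}
Let $v$ be complete, with the players numbered as in the definition. We abbreviate
$$
\beta=\widehat{\Bz}(v),\qquad\gamma=\widehat{\JS}(v),\qquad m=1/\Vert\beta\Vert_\infty.
$$
Let $\A$ be the smaller of the sets of winning and of losing coalitions (either one in case of a tie), and put $\mu=|\A|/2^n\le\frac12$. Let $V$ be the fraction of coalitions that are vulnerable, and let $\nu$ be the uniform probability measure on them. We write $K=K(S)$, $h=|K|$, and $\bar h=\E_\nu h\ge1$. For every $B\subseteq N$,
\begin{equation}\label{eq_shares}
\beta(B)=\frac{\E_\nu|K\cap B|}{\bar h},\qquad\gamma(B)=\E_\nu\frac{|K\cap B|}{h}.
\end{equation}
Parts (1) and (2) of the next lemma are standard exchange arguments. Part (3) uses the edge-isoperimetric inequality for the cube, which is also the main tool of \cite{AE}.

\begin{lemma}\label{lemma_complete}
In a complete game the following statements hold.
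\begin{enumerate}
\item[(1)] If $j\in K(S)$, then $S\cap[j]\subseteq K(S)$.
\item[(2)] The vector $\beta$ is non-increasing. For $t\in N$ and $h_t=|K\cap[t]|$ we have
$$
\sum_{i<j\le t}(\beta_i-\beta_j)=\frac2{\bar h}\,\E_\nu\big[h_t\,(|S\cap[t]|-h_t)\big].
$$
\item[(3)] We have $\bar h\le m$, $\mu\ge2^{-m}$, and $V\ge\mu/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For $i\in S$ with $i<j$, completeness gives $v(S-i)\le v(S-j)=0$.

(2) Let $i<j$ and $R\subseteq N\setminus\{i,j\}$. Among the coalitions $R+i$, $R+j$, and $R+i+j$, the number in which $i$ is critical exceeds the number in which $j$ is critical by $2(v(R+i)-v(R+j))\in\{0,2\}$. The value $2$ occurs exactly if $i$ is critical in $R+i+j$ and $j$ is not. Summing over $R$ gives
$$
\beta_i-\beta_j=\frac2{\bar h}\,\nu(i\in K,\ j\in S\setminus K).
$$
By (1), $i\in K$ and $j\in S\setminus K$ already imply $i<j$. The formula follows by summing over all pairs.

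(3) The number of pairs $(S,i)$ with $i\in K(S)$ is $2^nV\bar h$. These pairs correspond to the edges of the cube that leave $\A$, and there are at least $|\A|\log_2(2^n/|\A|)$ such edges \cite{Hart}. So $V\bar h\ge\mu\log_2(1/\mu)\ge\mu$. The fraction of coalitions in which player $1$ is critical is $V\bar h/m$. It is at most $V$, which gives $\bar h\le m$ and then $V\ge\mu/m$. It is also at most $\mu$, because $1\in K(S)$ implies that $S$ wins and $S-1$ loses. This gives $\log_2(1/\mu)\le m$.
\end{proof}

The largest Banzhaf share limits the number of players over whom Johnston power can be spread.

\begin{lemma}\label{lemma_tail}
In a complete game, $\gamma((t,n])\le40m/t$ for every integer $t\ge1$.
\end{lemma}
\begin{proof}
We may assume $t\ge32m$. By Hoeffding's inequality, the fraction of coalitions with $|S\cap[s]|<s/4$ for some $s\in(t,n]$ is at most $\sum_{s>t}e^{-s/8}\le8e^{-t/8}$. For every other coalition in which $K$ meets $(t,n]$, Lemma~\ref{lemma_complete}(1) gives $h\ge t/4$. By Lemma~\ref{lemma_complete}(3) we have $1/V\le m2^m\le e^{2m}\le e^{t/16}$. So \eqref{eq_shares} yields
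$$
\gamma((t,n])\le\frac{4\bar h}t+8e^{-t/16}\le\frac{4m}t+\frac{36}t\le\frac{40m}t.\qedhere
$$
\end{proof}

\begin{theorem}\label{thm_complete}
Let $\sigma$ be the distribution on $[n]$ with $\sigma_i$ proportional to $1/(i+\sqrt n)$. As $n\to\infty$, some simple game meets $\sigma$ under all six indices with errors $O(n^{-1/30})$, while every complete game $v$ satisfies
$$
\Vert\widehat{\Bz}(v)-\sigma\Vert_1+\Vert\widehat{\JS}(v)-\sigma\Vert_1\ge2-O\!\left(\frac{\ln\ln n}{\ln n}\right).
$$
\end{theorem}
\begin{proof}
We have $\sum_i1/(i+\sqrt n)\ge\frac12\ln n$, so $\sigma_i\le2/((i+\sqrt n)\ln n)$. The first claim now follows from Theorem~\ref{thm_simple}.

For the second, let $\beta^*$ and $\gamma^*$ be the non-increasing rearrangements of the two power vectors. Since $\sigma$ is non-increasing, rearranging does not increase their distances from $\sigma$. Put $s=\lfloor m/\ln n\rfloor$ and $t=\min\{n,\lceil m\ln n\rceil\}$. Then $\beta^*([s])\le1/\ln n$, and $\gamma^*((t,n])\le40/\ln n$ by Lemma~\ref{lemma_tail}. Distributions $x,y$ satisfy $\Vert x-y\Vert_1\ge2(x(B)-y(B))$ for all $B$, so the two errors add up to at least
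$$
2\sigma([s])+2\sigma((t,n])-\frac{82}{\ln n}=2-2\sigma([t]\setminus[s])-\frac{82}{\ln n}.
$$
Finally, $\sigma([t]\setminus[s])\le\frac2{\ln n}\big(1+\ln\frac t{s+1}\big)$ and $\frac t{s+1}\le2\ln^2n$.
\end{proof}

\subsection{Weighted games}
\label{subsec_weighted}
Weightedness enters only through the following comparison with independent voting, which is proved in Appendix~\ref{app_weighted}.

\begin{lemma}\label{lemma_tilt}
Let $v$ be weighted, or complete and constant-sum. Then there is a probability measure $Q$ on $2^N$, under which the events $i\in S$ are independent, such that
$$
2^{-n}\le\mu\,e^{24\sqrt m}\,Q(S)\qquad\text{for all }S\in\A.
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_weighted}]
Put
$$
\delta=\Vert\beta-\gamma\Vert_1,\qquad\varepsilon=\delta^{1/2}+m^{-1/4},\qquad x=20m^{3/4}.
$$
We may assume that $\varepsilon$ is below a suitable absolute constant, as the claim is trivial otherwise. In particular $\varepsilon\le1$ and $x\le m$. With $Q$ from Lemma~\ref{lemma_tilt}, let $X(s)=\E_Q|S\cap[s]|$. Let $t$ be the least positive integer such that
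\begin{equation}\label{eq_t}
X(t)\ge(1+\varepsilon)\bar h+x\qquad\text{or}\qquad t=\min\{n,\lfloor m^2\rfloor\}.
\end{equation}
By minimality, $X(t)\le(1+\varepsilon)\bar h+x+1\le4m$. We show that $A=[t]$ works.

\smallskip
\emph{Step 1: $|S\cap[t]|$ is concentrated under $\nu$.}
Call a vulnerable coalition $S$ \emph{bad} if $|S\cap[t]|$ differs from $X(t)$ by more than $x$. By \eqref{eq_shares} and Lemma~\ref{lemma_tail},
$$
\nu(\min S>m^4)\le\gamma((\lfloor m^4\rfloor,n])=O(m^{-3}).
$$
Now let $S$ be bad with $\min S\le m^4$. By Lemma~\ref{lemma_complete}(1) the player $\min S$ is critical, so one of $S$ and $S-\min S$ lies in $\A$. Call it $S'$. Each $S'$ arises from at most $m^4$ coalitions $S$, and $|S'\cap[t]|$ differs from $X(t)$ by more than $x-1$. By Bernstein's inequality, see \cite{BLM}, this deviation has $Q$-probability at most
$$
2\exp\left(-\frac{(x-1)^2}{2X(t)+x}\right)\le2\exp\left(-\frac{361m^{3/2}}{9m}\right)\le2e^{-40\sqrt m}.
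$$
Lemma~\ref{lemma_tilt} and $\mu/V\le m$ now give
\begin{equation}\label{eq_bad}
\nu(\text{bad})\le O(m^{-3})+2m^5e^{-16\sqrt m}=O(m^{-3}).
\end{equation}

\smallskip
\emph{Step 2: $\xi:=\beta((t,n])$ is $O(\varepsilon)$.}
We have $\xi\le\gamma((t,n])+\delta$. If the second condition in \eqref{eq_t} holds, then $\gamma((t,n])=O(1/m)$ by Lemma~\ref{lemma_tail}, and we are done. Suppose that the first condition holds. If $S$ is not bad and $K$ meets $(t,n]$, then $h\ge|S\cap[t]|\ge(1+\varepsilon)\bar h$ by Lemma~\ref{lemma_complete}(1). So \eqref{eq_shares} gives
$$
\xi-\delta\le\gamma((t,n])\le\frac\xi{1+\varepsilon}+\nu(\text{bad}).
$$
Hence $\xi\le\frac2\varepsilon(\delta+\nu(\text{bad}))=O(\varepsilon)$. In particular we may assume $\xi\le\frac12$. Since $1-\xi=\beta([t])\le t/m$, this implies $t\ge m/2$.

\smallskip
\emph{Step 3: $\beta$ is nearly constant on $[t]$.}
Put $y=(1+\varepsilon)\bar h+2x+1$. Unless $S$ is bad, we have $|S\cap[t]|\le y$. Also $\E_\nu h_t=(1-\xi)\bar h$. Jensen's inequality for the concave function $z\mapsto z(y-z)$ gives
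\begin{align*}
\E_\nu\big[h_t(|S\cap[t]|-h_t)\big]&\le\E_\nu\big[h_t(y-h_t)\big]+t^2\nu(\text{bad})\\
&\le\bar h\big((\varepsilon+\xi)\bar h+2x+1\big)+t^2\nu(\text{bad}).
\end{align*}
We insert this into Lemma~\ref{lemma_complete}(2) and use $1\le\bar h\le m$, $m/2\le t\le m^2$, and \eqref{eq_bad}. The result is
$$
\frac1t\sum_{i<j\le t}(\beta_i-\beta_j)=O\!\left(\varepsilon+\xi+\frac xm+\frac1m\right)=O(\varepsilon).
$$
As $(1-\xi)/t$ is the average of $\beta_1,\dots,\beta_t$, we conclude
$$
\Vert\beta-u_{[t]}\Vert_1\le2\xi+\sum_{i\le t}\Big|\beta_i-\frac{1-\xi}t\Big|\le2\xi+\frac2t\sum_{i<j\le t}(\beta_i-\beta_j)=O(\varepsilon).\qedhere
$$
\end{proof}

The exponent $\frac12$ in Theorem~\ref{thm_weighted} cannot be increased. Fix $0<\alpha<1$, give $\lfloor\alpha n\rfloor$ players weight $1$ and the others weight $2$, and let the quota $q$ be half the total weight, rounded up. The vulnerable coalitions have weight $q$, in which case all members are critical, or weight $q+1$, in which case exactly the heavy members are. By the local limit theorem the two weights have asymptotically equal probabilities, of order $n^{-1/2}$. By Hoeffding's inequality, almost all coalitions of either weight contain a fraction $\frac12+o(1)$ of each class. So the total Johnston and Banzhaf shares of the light players tend to $\alpha/2$ and $\alpha/(2-\alpha)$, and $\delta\to\alpha^2/(2-\alpha)$. Every entry of $u_A$ is either $0$ or at least $1/n$, so the light players alone contribute at least $\alpha(1-\alpha)/(2-\alpha)-o(1)$ to $\Vert\beta-u_A\Vert_1$. For small $\alpha$ this has order $\delta^{1/2}$.

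\subsection{Applications}
For a distribution $\sigma$ let
$$
\operatorname{err}(\sigma)=\min_v\max_{1\le r\le6}\Vert\widehat{P^r}(v)-\sigma\Vert_1,\qquad\rho(\sigma)=\min_{\emptyset\ne A\subseteq N}\Vert\sigma-u_A\Vert_1,
$$
where $v$ runs through the weighted games on $N$ whose nucleolus is defined.

\begin{corollary}\label{cor_weighted}
There is an absolute constant $C$ such that every distribution $\sigma$ satisfies
$$
\operatorname{err}(\sigma)\le\rho(\sigma)\le C\big(\operatorname{err}(\sigma)+\Vert\sigma\Vert_\infty\big)^{1/4}.
$$
So along any sequence of targets with $\Vert\sigma\Vert_\infty\to0$, we have $\operatorname{err}(\sigma)\to0$ if and only if $\rho(\sigma)\to0$.
\end{corollary}
\begin{proof}
The game generated by the single coalition $A$ is weighted, and all six normalized indices assign it the vector $u_A$. This proves the first inequality. For the second, apply Theorem~\ref{thm_weighted} to a game attaining $\operatorname{err}(\sigma)$. For this game $\delta\le2\operatorname{err}(\sigma)$ and $\Vert\beta\Vert_\infty\le\Vert\sigma\Vert_\infty+\operatorname{err}(\sigma)$. The triangle inequality and $\operatorname{err}(\sigma)\le2$ complete the proof.
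\end{proof}

For example, suppose that each member of one half of a committee is to be twice as powerful as each member of the other half. As $n\to\infty$, simple games achieve this under all six indices with errors tending to zero. For weighted games the larger of the Banzhaf and the Johnston error stays above a positive constant.

\section{Conclusion and future work}
\label{sec_conclusion}
If all desired shares are small compared with $1/\log^2n$, a designer who may use any simple game does not have to decide between the six indices. A designer who is restricted to weighted games has to decide, unless the target is essentially uniform on a set of players.

Several questions remain. We do not know whether the factor $\log^2n$ in Theorem~\ref{thm_simple} can be removed, and we have not tried to optimize the exponent $\frac1{14}$. Our games are not proper, and it would be interesting to know which tuples of targets proper or constant-sum games can meet. We also do not know whether Theorem~\ref{thm_weighted} holds for all complete games. Finally, many real voting rules are intersections of a few weighted games. How many weighted games are needed for a simultaneous approximation of given accuracy?

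\appendix

\section{Details for the class of random games}
\label{app_simple}

\subsection{Technical details for the Shapley-Shubik index}
\begin{proof}[Proof of Lemma~\ref{lemma_ssi}]
Write $k=L_3$, $M=M_3$, and $a=a^3$, and let $v_3$ be the game generated by $\F_3$. Define $p_*\in(\frac12,1)$ by $Mp_*^k=d$, that is, $(2p_*)^k=d^5$. For fixed $\F$, let $\psi_i$ be the probability that $i$ is the pivot of $v_3$ and arrives by time $p_*$. Conditioning on the arrival time of $i$, as in \cite{Owen}, gives
$$
\psi_i=\int_0^{p_*}\Pr\big(v_3(S_p+i)=1,\ v_3(S_p-i)=0\big)\,\mathrm{d}p,\qquad\psi(N)=\Pr\big(v_3(S_{p_*})=1\big).
$$

\emph{Step 1: the other families rarely matter.}
The lists $\F_4,\F_5,\F_6$ together have at most $2^k$ entries, each of size at least $2k$. So $S_{p_*}$ contains an entry of a list other than $\F_3$ with probability at most
$$
M_1p_*^{L_1}+M_2p_*^{L_2}+2^kp_*^{2k}=d^{-1+5/d^3}+d^{-2+5/d}+d^{10}2^{-k}=O(1/d).
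$$
If this does not happen and $v_3(S_{p_*})=1$, then $v$ and $v_3$ have the same pivot. Hence
\begin{equation}\label{eq_ssi1}
\Vert\SSI(v)-\psi\Vert_1\le2(1-\psi(N))+O(1/d).
\end{equation}

\emph{Step 2: the mean of $\psi$.}
A random $3$-coalition lies in a given set $S$ with probability $\pi(S)=\prod_Da(S\cap D)$, where $D$ runs through the $3$-cells. Fix a player $i$ and put
$$
z=Mp^k,\qquad Y=\Big(1-\frac1M\Big)\frac{\pi(S_p-i)}{p^k}.
$$
The event in the integrand of $\psi_i$ requires an entry $T\ni i$ of $\F_3$ with $T-i\subseteq S_p$ such that none of the other $M-1$ entries lies in $S_p-i$. Conditioning on $T-i\subseteq S_p$ amounts to adding these players to $S_p$, which can only increase $\pi(S_p-i)$. So the expectation of the integrand over $\F$ is at most
\begin{equation}\label{eq_integrand}
Ma_ip^{k-1}\,\E\big(1-\pi(S_p-i)\big)^{M-1}\le Ma_ip^{k-1}\,\E\,e^{-zY}.
\end{equation}

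The factors of $\pi(S_p-i)$ are independent, so $\E\,Y=(1-\frac1M)(1-a_i)=1-O(d^{-2})$. Averaging \eqref{eq_eta} over a random $3$-coalition gives $\sum_ja_j^2\le\eta$. For $p\ge\frac12$ we obtain
$$
\E\,Y^2\le\prod_D\Big(1+\frac{1-p}p\sum_{j\in D}a_j^2\Big)\le e^\eta,
$$
and therefore $\E(Y-1)^2=O(d^{-2})$. If $Y\ge\frac12$, then $e^{-zY}\le e^{-z}+|Y-1|\,ze^{-z/2}$. The event $Y<\frac12$ has probability $O(d^{-2})$. Thus, for $p\ge\frac12$,
\begin{equation}\label{eq_laplace}
\E\,e^{-zY}\le e^{-z}+O(1/d)\,ze^{-z/2}+O(d^{-2}).
\end{equation}

We integrate \eqref{eq_integrand}, using $\mathrm{d}z=Mkp^{k-1}\mathrm{d}p$. The range $p<\frac12$ corresponds to $z<d^{-4}$, where we use $e^{-zY}\le1$. On the remaining range $d^{-4}\le z\le d$ we use \eqref{eq_laplace}. This gives $\E\,\psi_i\le(1+O(1/d))\,a_i/k$ for every $i$. Applying \eqref{eq_laplace} at $p=p_*$ also gives
\begin{equation}\label{eq_ssi2}
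1-\E\,\psi(N)=\E\big(1-\pi(S_{p_*})\big)^M\le\E\,e^{-dY}=O(1/d).
\end{equation}
Since $a/k$ is a distribution, these two bounds imply
\begin{equation}\label{eq_ssi3}
\Vert\E\,\psi-a/k\Vert_1=O(1/d).
\end{equation}

\emph{Step 3: concentration.}
Replacing one entry of $\F_3$ affects the event defining $\psi_i$ only if the old or the new entry lies in $S_{p_*}$. So it changes $\psi_i$ by at most $2p_*^k=2d/M$. By the Efron-Stein inequality, see \cite{BLM}, the variance of $\psi_i$ is at most $M(2d/M)^2$. Hence $\E\,\Vert\psi-\E\,\psi\Vert_1\le2nd/\sqrt M=O(1/d)$. Together with \eqref{eq_marginals}, \eqref{eq_ssi1}, \eqref{eq_ssi2}, and \eqref{eq_ssi3}, this proves the lemma.
\end{proof}

\subsection{Technical details for the nucleolus}
\begin{proof}[Proof of Lemma~\ref{lemma_nuc}]
Write $M=M_6=d^3\ell$ and $c=1/(M-d^2)$. We claim that $x=\Nuc(v)$ equals
$$
x^*=c\sum_{z\in H}u_{\{z\}}+c\sum_{j>2d^2}u_{G_j}.
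$$
No singleton wins, so the nucleolus is chosen among all distributions. Every entry of $\F$ contains a member of $H$ or is a set $G_j$ with $j>2d^2$. So all excesses of $x^*$ are at most $1-c$. The same must hold for $x$, that is, $x(T)\ge c$ for all entries $T$.

The sets $G_{2j-1}\cup G_{2j}\cup\{z_j\}$ for $j\le d^2$ and $G_j$ for $j>2d^2$ form a partition of $N$ into $1/c$ winning coalitions. Each of them therefore receives exactly $c$. Since $x(G_{2j-1}+z_j)\ge c$ and $x(G_{2j}+z_j)\ge c$, we get $x(G_{2j})=x(G_{2j-1})=0$ and $x_{z_j}=c$ for $j\le d^2$.

Now let $i\neq i'$ belong to the same set $G_j$ with $j>2d^2$. A winning coalition that contains $i$ but not $i'$ contains an entry other than $G_j$. Every such entry receives at least $c$ outside $G_j$, so the excess of the coalition is at most $1-c-x_i$. This value is attained by $G_{j'}+i$ for any other $j'>2d^2$. Losing coalitions containing $i$ have excess at most $-x_i$. Thus $s_{ii'}(x)=1-c-x_i$. If $x_i<x_{i'}$, then \eqref{eq_kernel} would give $x_{i'}=0$, which is impossible. So $x$ is constant on $G_j$, and $x=x^*$.

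It remains to compare $x^*$ with $\sigma^6$. Its distance from $\frac1M\sum_ju_{G_j}$ is at most $4d^2/M$. Let $b_j$ be the largest entry of $\tau^6$ on $G_j$, and let $\kappa^j$ be the normalized restriction of $\tau^6$ to $G_j$. For $j<M$ all entries of $\tau^6$ on $G_j$ lie in $[b_{j+1},b_j]$. So $\kappa^j\ge\frac{b_{j+1}}{b_j}u_{G_j}$ componentwise, and
$$
\Vert\kappa^j-u_{G_j}\Vert_1\le2\Big(1-\frac{b_{j+1}}{b_j}\Big)\le2\ln\frac{b_j}{b_{j+1}}.
$$
These bounds telescope, with $b_1\le1$ and $b_M\ge1/(2nM)$. The masses of the parts are within $2\Delta$ of $1/M$, so
$$
\Vert x^*-\sigma^6\Vert_1\le\frac{4d^2}M+\frac{2+2\ln(2nM)}M+2M\Delta+2d^2\Delta=O(1/d).\qedhere
$$
\end{proof}

\section{Details for weighted games}
\label{app_weighted}
\begin{proof}[Proof of Lemma~\ref{lemma_tilt}]
In a constant-sum game $\mu=\frac12$, and the uniform measure works. For a weighted game we use the exponential change of measure familiar from the theory of large deviations. Choose $s\in\{-1,1\}$ such that $s\,w(S)$ is larger on $\A$ than outside $\A$. For $\lambda\ge0$ let $Q_\lambda(S)$ be proportional to $e^{\lambda s\,w(S)}$. This is a product measure. We have $Q_0(\A)=\mu\le\frac12$ and $Q_\lambda(\A)\to1$ as $\lambda\to\infty$, so we can choose $Q=Q_\lambda$ with $Q(\A)=\frac12$.

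Let $f(S)=\ln(2^nQ(S))$ and $\Lambda=\E_Qf$. Under $Q$, the function $f$ is a sum of independent terms, one for each player. Write $p_i=Q(i\in S)$ and $2p_i-1=\tanh y_i$. The $i$th term has variance
$$
p_i(1-p_i)\ln^2\frac{p_i}{1-p_i}=\frac{y_i^2}{\cosh^2y_i}\le\tanh^2y_i,
$$
and by Pinsker's inequality its mean is
$$
p_i\ln(2p_i)+(1-p_i)\ln(2-2p_i)\ge\tfrac12\tanh^2y_i.
$$
So $f$ has variance at most $2\Lambda$. By Chebyshev's inequality the set $\mathcal{G}=\{S:|f(S)-\Lambda|\le\sqrt{8\Lambda}\}$ has $Q(\mathcal{G})\ge\frac34$. In particular $Q(\mathcal{G}\cap\A)\ge\frac14$, and $2^{-n}=Q(S)e^{-f(S)}$ gives
\begin{equation}\label{eq_tilt1}
\mu\ge\tfrac14e^{-\Lambda-\sqrt{8\Lambda}}.
\end{equation}
The set $\mathcal{G}$ also contains a coalition outside $\A$. Since $f$ is a non-decreasing function of $s\,w(S)$, we get $f\ge\Lambda-\sqrt{8\Lambda}$ on all of $\A$. Thus
\begin{equation}\label{eq_tilt2}
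2^{-n}\le e^{-\Lambda+\sqrt{8\Lambda}}\,Q(S)\qquad\text{for all }S\in\A.
\end{equation}
Summing over $\A$ and using Lemma~\ref{lemma_complete}(3) gives $\Lambda-\sqrt{8\Lambda}\le\ln(1/\mu)\le m$, so that $\sqrt\Lambda\le\sqrt8+\sqrt m$. By \eqref{eq_tilt1} and $m\ge1$, the factor in \eqref{eq_tilt2} is at most
$$
4\mu\,e^{2\sqrt{8\Lambda}}\le4\mu\,e^{16+2\sqrt{8m}}\le\mu\,e^{24\sqrt m}.\qedhere
$$
\end{proof}

\end{document}
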